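# Dynamic Trading with Predictable Returns and Completely Monotone Cross-Impact

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We extend the closed-form trading rule of Gârleanu and Pedersen (2009) to price impact that persists, spreads across securities, and may decay as a power law. The horizon is infinite, risk and cost parameters are constant, and impact is linear with a symmetric, completely monotone matrix kernel. Expected returns may be any adapted process that is square integrable after discounting, and the risk and cost matrices need not commute. The optimal rule follows from one positive operator square root and one linear equation. This holds in discrete time and, with positive definite transitory costs, in continuous time. The rule applies when one explicit matrix is positive definite; otherwise some expected-return process has infinite value. For symmetric exponential kernels we obtain a finite matrix formula for the persistent-impact problem that Gârleanu and Pedersen left without a closed form. Symmetry cannot be dropped: in a three-security example, the optimal rule cannot be computed by arithmetic, real radicals, and symmetric eigenvalue problems.

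---

A large investor keeps paying for a trade long after it is completed. A purchase raises the price of the security bought and of related securities, and the effect fades slowly. Each order therefore changes the terms on which later forecasts can be exploited. The investor must weigh how fast her alphas decay against how fast her own impact decays, and both speeds can differ across portfolios.

Gârleanu and Pedersen (2009), henceforth GP, solve this problem explicitly when costs are purely transitory (their Propositions 1 and 4). Their formula uses the square root of a positive definite matrix. When they add exponentially decaying impact (their Proposition 7), they obtain coupled Riccati equations and state that these have no closed-form solution.

This paper shows that a single square root still suffices if the impact kernel is symmetric and completely monotone, that is, a mixture of exponentials with positive semidefinite matrix weights. This class contains the power-law cross-impact model of Benzaquen, Mastromatteo, Eisler, and Bouchaud (2017). It also allows different groups of securities to recover at different speeds. As in GP, the horizon is infinite and risk and cost parameters are constant.

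The solution has a simple interpretation. The market is described by a collection of recovery times, which form a diagonal operator $J$. The investor's own adjustment times form an operator $T$, the square root of $J^2$ plus a term whose rank is at most the number of securities. She averages her past holdings using $J$ and her forecasts using $T$. Neither operator depends on the date, the state, or the signals.

Our work relates to three strands of literature. The first studies exponential impact. Gârleanu and Pedersen (2013, 2016) characterize the multi-security solution by Riccati equations. Ekren and Muhle-Karbe (2019) give sufficient conditions for a finite value and derive a small-cost limit, whose Riccati equation they solve explicitly for one security. Neuman and Voß (2022) solve a one-security problem with general signals. Finite Riccati systems can also be treated through a nonsymmetric Hamiltonian eigenproblem (Lancaster and Rodman (1995)), but a power law does not lead to a finite system.

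The second strand allows general kernels. Alfonsi and Schied (2013) use the exponential components of a completely monotone kernel as state variables, as we do. Alfonsi, Klöck, and Schied (2016) study matrix kernels without signals or risk aversion. Two papers are closest to ours. Abi Jaber, Neuman, and Tuschmann (2026) allow many securities, general signals, and square-integrable nonnegative definite Volterra kernels on a finite horizon. Their kernels need not be symmetric or monotone, and their solution requires an operator inverse for every date followed by a Volterra resolvent. Smerlak (2026) solves the stationary problem for one security by Wiener–Hopf factorization. With several securities the factorization is a noncommutative one, for which explicit formulas are known only in special classes (Kisil, Abrahams, Mishuris, and Rogosin (2021)).

The third strand supplies our tools. Reducing quadratic control to prediction by factorization is classical (Whittle (1963)) and is also Smerlak's method. Scalar versions of our cost functions are factorized by Rogers (1983) and Kwaśnicki (2011). Willems (1972) and Pates, Bergeling, and Rantzer (2019) show how symmetry and complete monotonicity simplify other control problems. The square-root solution of a Riccati equation with a self-adjoint state operator, used in (A.5), is folklore. Our new step is to bring the trading problem into that form by working with recovery times instead of recovery rates, and to carry the solution to the singular limit created by transitory costs.

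We make three contributions. We give what is, to our knowledge, the first closed-form rule for many securities with persistent impact, general signals, and noncommuting risk and cost matrices. We find the exact condition under which the value is finite for all signals. And we show by example that the formula has no counterpart of the same kind for nonsymmetric kernels.

Section 1 treats discrete time and Section 2 continuous time. Section 3 examines the role of symmetry, and Section 4 concludes. Proofs are in the Appendix.

## 1 Discrete-Time Model

### 1.1 Framework

There are $S$ securities. Their price changes have covariance matrix $\Sigma>0$ and predictable excess component $\alpha_t$. The investor has risk aversion $\gamma>0$ and discount rate $\rho\in(0,1)$. We assume only that $\alpha$ is adapted and $E\sum_{t\ge0}(1-\rho)^t|\alpha_t|^2<\infty$. A strategy $(x_t)_{t\geq 0}$ is admissible if it satisfies the same two conditions.

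The history $(x_t)_{t<0}$ is given, deterministic, and zero before some date. We call it *flat* if it is identically zero.

The trade $\Delta x_t=x_t-x_{t-1}$ incurs a transitory cost with symmetric matrix $\Lambda\ge0$. Trading also distorts prices by

$$D_t=\sum_{n\ge0}G_n\Delta x_{t-n},\qquad G_n=\int_{[0,1]}\theta^n\,\mathcal C(d\theta).\tag{1}$$

Here $\mathcal C$ is a finite measure whose values are symmetric positive semidefinite $S\times S$ matrices, and $0^0=1$. A component of type $\theta$ retains the fraction $\theta$ of its impact each period.

For a fixed $\eta\in[0,\rho]$, the investor maximizes

$$W=E\sum_{t\ge0}(1-\rho)^t\Big(x_t^\top\alpha_t-\frac\gamma2x_t^\top\Sigma x_t-\frac12\Delta x_t^\top(\Lambda-G_0)\Delta x_t-(\Delta x_t-\eta x_t)^\top D_t\Big).\tag{2}$$

The parameter $\eta$ covers the two usual accounting conventions. With $\eta=0$, each order pays the average of the distortions just before and just after it. With $\eta=\rho$, summation by parts shows that holdings are marked to the distorted price, as in GP's persistent-impact model. When $\mathcal C=0$, (2) is the objective of GP's Proposition 1.

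### 1.2 Solution and Results

Let $\delta=\sqrt{1-\rho}$. Define an effective risk matrix and a recovery time by

$$\Gamma=\gamma\Sigma+(1-\delta)^2\Lambda+(1-\delta)\int\frac{(1-\delta)(1+\delta\theta)-2\eta}{1-\delta\theta}\,\mathcal C(d\theta),\qquad j(\theta)=\frac{1+\delta\theta}{1-\delta\theta}.\tag{3}$$

Let $\nu$ consist of a point mass $4\delta\Lambda$ at $\theta=0$ plus the measure $k(\theta)\mathcal C(d\theta)$, where

$$k(\theta)=\frac{4\delta(1-\theta)(1+\delta\theta)(1-\eta-\delta^2\theta)}{(1-\delta\theta)^3}\ge0.\tag{4}$$

Let $\mathcal H$ be the Hilbert space of $\mathbb R^S$-valued functions with $\|g\|^2=\int g^\top\nu(d\theta)g<\infty$, modulo functions of norm zero. Let $J$ be multiplication by $j$. Let $U:\mathbb R^S\to\mathcal H$ send a vector to the corresponding constant function, so that $U^*g=\int\nu(d\theta)g(\theta)$.

When $\Gamma>0$, the solution is built from

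$$T=\big(J^2+U\Gamma^{-1}U^*\big)^{1/2},\qquad N=(T+J)^{-1}U.\tag{5}$$

If $\mathcal C$ is supported on $m$ points, then $T$ is a symmetric matrix of order at most $(m+1)S$ in an orthonormal basis. In general it is a bounded positive operator.

Put $Q=(T-I)(T+I)^{-1}$ and define the $S\times S$ matrices

$$w_0=I-\Gamma^{-1}U^*(I+T)^{-1}N,\qquad w_n=2\Gamma^{-1}U^*(I+T)^{-2}Q^{n-1}N\quad(n\ge1).\tag{6}$$

The investor summarizes the future by a *forecast portfolio* $a_t$ and the past by a function $e_t\in\mathcal H$:

$$a_t=\Gamma^{-1}\sum_{n\ge0}\delta^nw_n^\top E_t\alpha_{t+n},\qquad e_t(\theta)=\sum_{n\ge1}\theta^{n-1}x_{t-n}.\tag{7}$$

**Proposition 1** *(i) If $\Gamma$ is positive definite, then for every $\alpha$ and every history the unique optimal strategy is*

$$x_t=w_0\Big(a_t+\frac2\delta\,\Gamma^{-1}N^*(I+J)^{-2}e_t\Big).\tag{8}$$

*From a flat history, the optimal position and value are*

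$$x_t=\sum_{n=0}^t\delta^{-n}w_na_{t-n},\qquad W=\frac12E\sum_{t\ge0}(1-\rho)^ta_t^\top\Gamma a_t.\tag{9}$$

*(ii) If $\Gamma$ is not positive definite, there is a deterministic $\alpha$ for which $W$ is unbounded above from a flat history.*

The condition $\Gamma>0$ always holds when $\eta=0$. It can fail under marking to market, because the investor then books gains from pushing up the prices of her own holdings.

The weights $w_n$ sum to the identity. Since $Q$ is self-adjoint with spectrum in $[0,1)$, the weights for $n\ge1$ are mixtures of geometric sequences with nonnegative ratios. Thus no complex rates of adjustment arise.

GP show that fast-decaying signals are scaled down when $\Lambda$ is proportional to $\Sigma$. The next result extends this to all the markets above. Define

$$F(s)=\Gamma+N^*s(I+sJ)^{-1}U,\qquad V(s)=F(s)^{-1}\Gamma F(s)^{-\top}.\tag{10}$$

**Proposition 2** *Let $\Gamma>0$ and $\alpha_t=\sum_kB_kf_t^k$, where $B_k\in\mathbb R^S$ and the scalar factors satisfy $E_tf^k_{t+1}=(1-\phi^k)f_t^k$ with $\phi^k\in[0,1]$. Then*

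$$a_t=\sum_kF(s_k)^{-\top}B_kf_t^k,\qquad s_k=\frac{1-\delta(1-\phi^k)}{1+\delta(1-\phi^k)}.\tag{11}$$

*Moreover, $V(s)$ is nonincreasing in $s>0$ in the positive semidefinite order.*

With one factor and a flat history, the value is $\frac12B_1^\top V(s_1)B_1\sum_t(1-\rho)^tE(f^1_t)^2$. Holding second moments fixed, faster alpha decay therefore never raises the value of a signal, whatever its loadings.

**Example 1: Transitory costs only.** Let $\mathcal C=0$ and $\Lambda>0$. Then $\mathcal H=\mathbb R^S$, $J=I$, and $T=(I+4\delta\Gamma^{-1}\Lambda)^{1/2}$. Rule (8) becomes

$$x_t=\delta^{-1}Qx_{t-1}+2(I+T)^{-1}a_t.$$

This is GP's Proposition 1, with their matrix $I-\Lambda^{-1}A_{xx}$ equal to $Q/\delta$.

**Example 2: Several power laws.** Let $G_n=\sum_iC_i(1+n)^{-\beta_i}$, with finitely many $\beta_i>0$ and arbitrary $C_i\ge0$. This has the form (1), since $(1+n)^{-\beta}$ is the $n$th moment of the probability density on $(0,1)$ proportional to $(-\log\theta)^{\beta-1}$. For instance, a market component can decay with one exponent and overlapping sector components with others. In general no change of basis separates the securities, yet Proposition 1 applies, even with $\Lambda=0$.

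## 2 Continuous-Time Model

Now let $dx_t=\tau_tdt$, $\rho>0$, $\kappa=\rho/2$, and $\Lambda>0$. The filtration satisfies the usual conditions. Both $\alpha$ and admissible trading rates $\tau$ are progressively measurable and square integrable under $e^{-\rho t}dt\,dP$. The history is deterministic, zero before some date, and absolutely continuous with square-integrable derivative.

The distortion is

$$D_t=\int_{-\infty}^tG(t-u)\tau_u\,du,\qquad G(t)=\int_{[0,\infty)}e^{-rt}\,\mathcal C(dr),\tag{12}$$

where $\mathcal C$ is positive semidefinite and $\int\mathcal C(dr)/(1+r)$ is finite. This includes the singular kernels $\sum_iC_it^{-\beta_i}$ for all $\beta_i\in(0,1)$. For $\eta\in[0,\rho]$, the objective is

$$W=E\int_0^\infty e^{-\rho t}\Big(x_t^\top\alpha_t-\frac\gamma2x_t^\top\Sigma x_t-\frac12\tau_t^\top\Lambda\tau_t-(\tau_t-\eta x_t)^\top D_t\Big)dt.\tag{13}$$

We treat transitory costs as impact with recovery rate $r=\infty$. On $[0,\infty]$ put $j(r)=1/(r+\kappa)$, so that $j(\infty)=0$, and let

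$$\Gamma=\gamma\Sigma+\kappa^2\Lambda+2\kappa(\kappa-\eta)\int\frac{\mathcal C(dr)}{r+\kappa},$$

$$\nu(dr)=\frac{2r(r+\rho-\eta)}{(r+\kappa)^3}\,\mathcal C(dr)\quad(r<\infty),\qquad \nu(\{\infty\})=\Lambda.\tag{14}$$

Define $\mathcal H,J,U,T,N,F,V$ as before. The inverse of $T+J$ may now be unbounded, but Lemma 1 in the Appendix shows that $N$ is well defined and $T$ is injective. Define matrices $w(u)$ and $K$ by

$$w(u)v=\big(e^{-uT^{-1}}Nv\big)(\infty),\qquad K=w(0).\tag{15}$$

The forecast portfolio and the record of past trading are

$$a_t=\Gamma^{-1}E_t\int_0^\infty e^{-\kappa u}w(u)^\top\alpha_{t+u}\,du,$$

$$h_t(r)=(r+\kappa)\int_{-\infty}^te^{-r(t-u)}(\tau_u-\kappa x_u)\,du\quad(r<\infty),\qquad h_t(\infty)=0.\tag{16}$$

**Proposition 3** *(i) If $\Gamma$ is positive definite, then for every $\alpha$ and every history there is a unique optimal strategy. It is the only admissible strategy that satisfies, $dt\,dP$-almost everywhere,*

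$$\tau_t=\kappa x_t+K\big(a_t-x_t-\Gamma^{-1}N^*h_t\big).\tag{17}$$

*Here $K^\top\Lambda K=\Gamma$. From a flat history,*

$$x_t=\int_0^te^{\kappa u}w(u)a_{t-u}\,du,\qquad W=\frac12E\int_0^\infty e^{-\rho t}a_t^\top\Gamma a_t\,dt.$$

*If $\alpha_t=\sum_kB_kf^k_t$ and $E_tf^k_{t+u}=e^{-\phi^ku}f^k_t$ with $\phi^k\ge0$, the conclusions of Proposition 2 hold with $s_k=\kappa+\phi^k$.*

*(ii) If $\Gamma$ is not positive definite, there is a deterministic $\alpha$ for which $W$ is unbounded above from a flat history.*

Without persistent impact, $K=(\gamma\Lambda^{-1}\Sigma+\kappa^2I)^{1/2}$, and $K-\kappa I$ is GP's tracking speed (see their equation (A.33)).

### 2.1 Exponential Decay

In GP's persistent-impact model,

$$dD_t=(-RD_t+C^\top\tau_t)\,dt,\qquad \alpha_t=Bf_t,\qquad df_t=-\Phi f_t\,dt+d\varepsilon_t.\tag{18}$$

Here $\varepsilon$ is a martingale with constant instantaneous covariance, and the eigenvalues of $\Phi$ have nonnegative real parts. The investor earns $x_t^\top dD_t$ on the distortion. Integration by parts turns her objective into (13) with $\eta=\rho$, up to the constant $-x_0^\top D_0$.

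Suppose that $C$ is symmetric positive definite, $RC$ is symmetric, and $R$ has positive eigenvalues. Any positive scalar resiliency qualifies, with arbitrary $\Sigma$, $\Lambda$, and $C$. The matrix $\bar R=C^{-1/2}RC^{1/2}$ is then symmetric positive definite. Put $A=\bar R+\kappa I$ and

$$\Gamma=\gamma\Sigma+\frac{\rho^2}4\Lambda-\rho^2(2R+\rho I)^{-1}C,\qquad J=\begin{pmatrix}0&0\\0&A^{-1}\end{pmatrix},\qquad U=\begin{pmatrix}\Lambda^{1/2}\\ \sqrt2\,\bar RA^{-3/2}C^{1/2}\end{pmatrix}.\tag{19}$$

**Proposition 4** *Under these assumptions, let $\Gamma>0$. Compute the $2S\times2S$ matrix $T$ and the $2S\times S$ matrix $N$ from (5), and let $N_1,N_2$ be the upper and lower blocks of $N$. For every initial $(x_0,D_0)$, the optimal trading rate is*

$$\tau_t=\kappa x_t+\Lambda^{-1/2}N_1\Big[\Gamma^{-1}N^\top Zf_t-x_t-\sqrt2\,\Gamma^{-1}N_2^\top\big(A^{1/2}C^{-1/2}D_t-\kappa A^{-1/2}C^{1/2}x_t\big)\Big],\tag{20}$$

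*where*

$$\operatorname{vec}Z=\big(I\otimes(T^{-1}+\kappa I)+\Phi^\top\otimes I\big)^{-1}\operatorname{vec}\begin{pmatrix}\Lambda^{-1/2}B\\0\end{pmatrix}.$$

Formula (20) uses only the operations that GP need for transitory costs: matrix arithmetic and square roots of positive definite matrices.

## 3 The Role of Symmetry

Could a more elaborate formula of the same type handle nonsymmetric kernels? To make the question precise, consider finite chains of real fields starting at $\mathbb Q$. At each step we adjoin either a positive $n$th root of a positive element, or all eigenvalues of a symmetric matrix with entries in the current field. Call a real number *explicit* if it lies in such a chain.

The square root of a positive definite matrix with explicit entries again has explicit entries, by polynomial interpolation on its eigenvalues. With rational data, all coefficients in (20) are therefore explicit.

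**Proposition 5** *Consider model (18) with $\alpha=0$, $\rho=2$, $\gamma=1$, $\Lambda=I$, and*

$$\Sigma=\operatorname{diag}(1,1,3),\qquad C=\operatorname{diag}(1,0,0),\qquad R=\begin{pmatrix}1&0&0\\-1&1&0\\-1&0&1\end{pmatrix}.$$

*Every initial state $(x_0,D_0)$ has a unique optimal strategy. There are no matrices $L_x,L_D$ with explicit entries such that all these strategies satisfy $\tau_t=L_xx_t+L_DD_t$.*

In this market, impact in the first security spills over to the other two with a delay, and nothing spills back. The singularity of $C$ is not the obstacle, since Proposition 3 allows singular impact matrices. The proof uses Galois theory, as Bannister, Devanny, Eppstein, and Goodrich (2014) do for exact computation in graph drawing. Here the argument must also exclude symmetric eigenvalue problems of every size.

## 4 Conclusion

For symmetric, completely monotone impact, GP's square-root solution extends to persistent costs and arbitrary signals. The same two expressions (5) determine the rule in discrete and continuous time, and the sign of $\Gamma$ decides whether every signal has finite value. GP's statement that persistent impact has no closed form thus fails for symmetric kernels of this class. It is correct, in the sense of Proposition 5, for some nonsymmetric ones. We have not treated finite horizons, random liquidity, or continuous trading without transitory costs.

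## A Proofs

The main step is a matrix factorization. Operators are complexified where needed.

**Lemma 1** *Let $\nu$ be a finite positive semidefinite matrix measure, $j\geq0$ a bounded measurable function, and $\Gamma>0$. Define $\mathcal H,J,U,T$ as in Section 1.2, and let*

$$M(z)=\Gamma+\int\frac{z}{1+j^2z}\,d\nu.\tag{A.1}$$

*Assume either (a) $\inf j>0$, or (b) $j$ vanishes at exactly one point, denoted $\infty$, and $\nu(\{\infty\})=\Lambda>0$. Then $(T+J)N=U$ has a unique solution $N:\mathbb R^S\to\mathcal H$, and the function $F$ in (10) satisfies*

$$F(i\omega)^*\Gamma^{-1}F(i\omega)=M(\omega^2),\qquad\omega\in\mathbb R,\tag{A.2}$$

$$F(s)^{-1}\Gamma=I-\Gamma^{-1}U^*s(I+sT)^{-1}N,\qquad\operatorname{Re}s\ge0.\tag{A.3}$$

*In case (b), $T$ is injective. With $w$ and $K$ as in (15), for $\operatorname{Re}s\ge0$ and some constant $c$,*

$$F(s)^{-1}\Gamma=\int_0^\infty e^{-su}w(u)\,du,\qquad\|F(s)^{-1}\|\le\frac c{1+|s|},\qquad K^\top\Lambda K=\Gamma.\tag{A.4}$$

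**Proof.** *Case (a).* The operator $\Xi=(T+J)^{-1}$ is bounded. Since $T^2-J^2=U\Gamma^{-1}U^*$,

$$(T+J)^2=U\Gamma^{-1}U^*+J(T+J)+(T+J)J.$$

Multiplying by $\Xi$ on both sides gives

$$J\Xi+\Xi J+N\Gamma^{-1}N^*=I.\tag{A.5}$$

For $s=i\omega$, use $N=\Xi U$ to write

$$F(s)^*\Gamma^{-1}F(s)-\Gamma=U^*(I-sJ)^{-1}\Big[s(I-sJ)\Xi-s\Xi(I+sJ)-s^2N\Gamma^{-1}N^*\Big](I+sJ)^{-1}U.$$

By (A.5), the bracket equals $-s^2I$. This proves (A.2).

Next, $T^2-J^2=(T+J)T-J(T+J)$ gives $J+U\Gamma^{-1}N^*=\Xi^{-1}T\Xi$. Hence

$$I+sJ+sU\Gamma^{-1}N^*=\Xi^{-1}(I+sT)\Xi,$$

which is invertible for $\operatorname{Re}s\ge0$. The Woodbury formula yields

$$F(s)^{-1}=\Gamma^{-1}-s\Gamma^{-1}N^*\Xi^{-1}(I+sT)^{-1}\Xi U\Gamma^{-1}.$$

Since $N^*\Xi^{-1}=U^*$, this is (A.3).

*Case (b).* If $Tg=0$, then $Jg=0$ and $U^*g=0$. So $g$ is supported at $\infty$ and $\Lambda g(\infty)=0$, which forces $g=0$. Thus $T$ is injective, and so is $T+J\ge T$. This gives uniqueness of $N$.

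For existence, apply case (a) to $j_\epsilon=j+\epsilon$, and denote the resulting objects by $J_\epsilon,T_\epsilon,N_\epsilon,F_\epsilon$. We show that $N_\epsilon$ is bounded uniformly in $\epsilon>0$. The Sylvester equation

$$J_\epsilon(T_\epsilon-J_\epsilon)+(T_\epsilon-J_\epsilon)T_\epsilon=U\Gamma^{-1}U^*$$

implies

$$T_\epsilon-J_\epsilon=\int_0^\infty e^{-uJ_\epsilon}U\Gamma^{-1}U^*e^{-uT_\epsilon}\,du.$$

For $g\in\mathcal H$, the element $(T_\epsilon-J_\epsilon)g$ is therefore represented by the function $r\mapsto\Gamma^{-1}U^*(j_\epsilon(r)+T_\epsilon)^{-1}g$. Now $2J_\epsilon N_\epsilon=U-(T_\epsilon-J_\epsilon)N_\epsilon$, so (A.3) gives the representative

$$(N_\epsilon v)(r)=\frac1{2j_\epsilon(r)}F_\epsilon\big(1/j_\epsilon(r)\big)^{-1}\Gamma v.\tag{A.6}$$

This is a matrix form of the $H$-equation of Chandrasekhar (1960).

By (A.2) and the point mass at $\infty$,

$$F_\epsilon(i\omega)^*\Gamma^{-1}F_\epsilon(i\omega)\ge\Gamma+\frac{\omega^2\Lambda}{1+\epsilon^2\omega^2}\ge c_0\frac{1+\omega^2}{1+\epsilon^2\omega^2}I,$$

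with $c_0>0$ independent of $\epsilon$. The function $(1+s)(1+\epsilon s)^{-1}F_\epsilon(s)^{-1}$ is analytic and bounded on $\operatorname{Re}s\ge0$, by (A.3) and $T_\epsilon\ge\epsilon I$. On the imaginary axis its norm is at most a constant $c_1$ independent of $\epsilon$. The maximum principle for bounded analytic functions extends this bound to the half-plane.

For $0<s\le1/\epsilon$ it follows that $\|F_\epsilon(s)^{-1}\|\le2c_1/s$. Thus (A.6) gives $|(N_\epsilon v)(r)|\le c_1|\Gamma v|$. Since $\nu$ is finite, $N_\epsilon$ is uniformly bounded.

Along a sequence $\epsilon\to0$, the $S$ columns of $N_\epsilon$ converge weakly to those of some $N$. Also $J_\epsilon\to J$ and $T_\epsilon\to T$ in norm. Hence $(T+J)N=U$ and $F_\epsilon(s)\to F(s)$. The right side of (A.3) converges too, so (A.2) and (A.3) hold in the limit.

It remains to prove (A.4). Evaluation at $\infty$ is bounded on $\mathcal H$ because $\Lambda>0$. As $j(\infty)=0$, we have

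$$(T^2g)(\infty)=\Gamma^{-1}U^*g,\qquad (TNv)(\infty)=(Uv)(\infty)=v.$$

Substituting these into (A.3),

$$F(s)^{-1}\Gamma v=\big((T-sT^2(I+sT)^{-1})Nv\big)(\infty)=\big((s+T^{-1})^{-1}Nv\big)(\infty).$$

Since $T^{-1}\ge I/\|T\|$, the spectral theorem gives the first two claims in (A.4) and shows that $w$ decays exponentially.

As $s\to+\infty$, it also gives $sF(s)^{-1}\Gamma\to K$. Meanwhile $(I+sJ)^{-1}$ tends strongly to the projection onto functions supported at $\infty$, so $F(s)/s\to K^\top\Lambda$. Multiplying the two limits gives $K^\top\Lambda K=\Gamma$. ∎

**Proof of Propositions 1 and 3.** In continuous time, read $\delta^t$ as $e^{-\kappa t}$ and sums over time as integrals. Put $X_t=\delta^tx_t$ for all $t$, including the history. Put $\tilde\alpha_t=\delta^t\alpha_t$ for $t\ge0$ and $\tilde\alpha_t=0$ otherwise.

Admissibility makes $X$ square integrable. In continuous time, $X'+\kappa X=e^{-\kappa t}\tau$ shows that $X\in H^1(\mathbb R)$, with finite expected squared norm.

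*Step 1: The objective.* Extending the objective to negative dates adds a constant that depends only on the history. We claim that

$$W=\text{const}+E\langle\tilde\alpha,X\rangle-\tfrac12E\langle X,\mathbf MX\rangle,\tag{A.7}$$

where $\mathbf M$ is the Fourier multiplier $M(z)$ of (A.1), for the frequency variable $z\geq 0$ defined below. This step does not use $\Gamma>0$.

In discrete time, let $\zeta$, with $|\zeta|=1$, be the symbol of the lag on $X$, and let $q=\delta\theta$. The scaled trade has symbol $1-\delta\zeta$, and the scaled distortion has symbol $\int(1-\delta\zeta)(1-q\zeta)^{-1}\mathcal C(d\theta)$. Because $\mathcal C$ is symmetric, $\mathbf M$ has symbol

$$\gamma\Sigma+|1-\delta\zeta|^2\Lambda+\int\Big[\frac{|1-\delta\zeta|^2(1-q^2)}{|1-q\zeta|^2}-2\eta\operatorname{Re}\frac{1-\delta\zeta}{1-q\zeta}\Big]\mathcal C(d\theta).$$

Put $s=(1-\zeta)/(1+\zeta)$ and $z=-s^2$. Then

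$$1-q\zeta=\frac{(1-q)(1+js)}{1+s},\qquad|1-\delta\zeta|^2=(1-\delta)^2+\frac{4\delta z}{1+z}.$$

The bracket is therefore an affine function of $z/(1+j^2z)$. At $\zeta=1$, where $z=0$, it equals the coefficient of $\mathcal C(d\theta)$ in (3). Its value at $\zeta=-1$, where $z=\infty$, exceeds this by

$$\frac{4(\delta-q)(1-\eta-\delta q)}{1-q^2}=\frac{k(\theta)}{j(\theta)^2}.$$

Hence the symbol is $M(z)$.

In continuous time, let $s=i\omega$ be the symbol of $d/dt$, and let $z=\omega^2$. The kernel $e^{-\kappa t}G(t)$ is integrable, and $\mathbf M$ has symbol

$$\gamma\Sigma+(\kappa^2+z)\Lambda+2\int\operatorname{Re}\frac{(\kappa-\eta-s)(\kappa+s)}{r+\kappa+s}\,\mathcal C(dr).$$

The fraction equals $-s$, plus a real constant, minus $r(r+\rho-\eta)/(r+\kappa+s)$. Twice its real part is thus

$$\frac{2\kappa(\kappa-\eta)}{r+\kappa}+\frac{2r(r+\rho-\eta)}{(r+\kappa)^3}\,\frac z{1+j^2z}.$$

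This is again $M(z)$, with the data (14). The measure $\nu$ is finite by the assumption on $\mathcal C$.

*Step 2: A change of variables.* Let $\Gamma>0$, and let $Y$ be the result of applying the multiplier $\Gamma^{-1}F(s)$ to $X$. By (A.2), $\langle X,\mathbf MX\rangle=\langle Y,\Gamma Y\rangle$.

In discrete time, $T\ge J\ge I$. For $y\ge1$ and $q_y=(y-1)/(y+1)$,

$$\frac s{1+sy}=\frac1{1+y}-\frac2{(1+y)^2}\sum_{n\ge1}q_y^{n-1}\zeta^n.\tag{A.8}$$

Applying this to $T$ in (A.3) gives $F(s)^{-1}\Gamma=\sum_nw_n\zeta^n$. In particular, $w_0=F(1)^{-1}\Gamma$ and $\sum_nw_n=I$. Applying it to $J$, with $q_{j(\theta)}=\delta\theta$, gives

$$\delta^{-t}Y_t=w_0^{-1}x_t-\frac2\delta\Gamma^{-1}N^*(I+J)^{-2}e_t.\tag{A.9}$$

Both filters are causal and have summable coefficients.

In continuous time, each filter $(1+js)^{-1}$ is a causal contraction on $L^2$. So $h_t\in\mathcal H$ almost everywhere, and $X\mapsto Y$ is bounded and causal from $H^1$ to $L^2$. Separate the point mass at $\infty$ and use $\Gamma^{-1}K^\top\Lambda=K^{-1}$ to obtain

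$$e^{\kappa t}Y_t=x_t+K^{-1}(\tau_t-\kappa x_t)+\Gamma^{-1}N^*h_t.\tag{A.10}$$

By (A.4), the inverse map is convolution with $w$, and it is bounded from $L^2$ to $H^1$. If $Y$ is progressively measurable, then $w*Y$ is adapted and absolutely continuous, so its derivative has a progressively measurable version.

In both settings, therefore, $X=w*Y$, and the history fixes $Y_t$ for $t<0$. The map $X\mapsto(Y_t)_{t\ge0}$ is a bijection from admissible strategies onto square-integrable adapted processes, taken to be progressively measurable in continuous time.

*Step 3: Optimization.* We have

$$\langle\tilde\alpha,X\rangle=\sum_tY_t^\top\sum_{n\ge0}w_n^\top\tilde\alpha_{t+n}.$$

Terms with $t<0$ do not depend on the strategy. For $t\ge0$, the conditional expectation of the inner sum is $\delta^t\Gamma a_t$; in continuous time we take the optional projection. The process $\delta^ta_t$ is square integrable by Young's and Jensen's inequalities. Consequently,

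$$W=\text{const}+\frac12E\sum_{t\ge0}\delta^{2t}a_t^\top\Gamma a_t-\frac12E\sum_{t\ge0}(Y_t-\delta^ta_t)^\top\Gamma(Y_t-\delta^ta_t).$$

The constant is zero for a flat history. The unique maximizer is $Y_t=\delta^ta_t$. By (A.9) and (A.10), this is (8) and (17), respectively. The flat-history formulas follow from $X=w*Y$. The statement about factors in Proposition 3 is proved together with Proposition 2 below.

*Step 4: Necessity of $\Gamma>0$.* Suppose $v\ne0$ and $v^\top\Gamma v\le0$. Choose a nonzero smooth function $\psi$ with compact support in $(0,\infty)$, and put $X^n_t=\sqrt n\,\psi(t/n)v$.

The integrand in (A.1) is at most $|1-\zeta|^2/4$ in discrete time and at most $\omega^2$ in continuous time. Hence $\langle X^n,\mathbf MX^n\rangle$ is bounded above, while $\|X^n\|\to\infty$. By the uniform boundedness principle, $\langle\tilde\alpha,X^n\rangle$ is unbounded for some deterministic square-integrable $\tilde\alpha$ supported on $t\geq0$. Evaluating (A.7) at $\pm X^n$ proves part (ii). ∎

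**Proof of Proposition 2.** Insert $E_tf^k_{t+n}=(1-\phi^k)^nf^k_t$ into (7), and evaluate $\sum_nw_n\zeta^n=F(s)^{-1}\Gamma$ at $\zeta=\delta(1-\phi^k)$. This gives (11). In continuous time, use (A.4) at $s=\kappa+\phi^k$ instead.

For monotonicity, consider any data in case (a) of Lemma 1, and fix $\sigma>0$. The function

$$\zeta\mapsto F\Big(\sigma\frac{1-\zeta}{1+\zeta}\Big)$$

and its inverse extend analytically to a neighborhood of the closed unit disc, by (10) and (A.3). On the unit circle, this function factorizes $M(\sigma^2z)$ as in (A.2). Let $\mathbf M_\sigma$ be the multiplier with symbol $M(\sigma^2z)$.

For square-summable sequences supported on $t\ge0$, the corresponding change of variables has $X_0=F(\sigma)^{-1}\Gamma Y_0$. Thus

$$\sup_X\big(2v^\top X_0-\langle X,\mathbf M_\sigma X\rangle\big)=v^\top V(\sigma)v.$$

Since $M(\sigma^2z)$ is nondecreasing in $\sigma$, the left side is nonincreasing. Case (b) follows by taking the limit $F_\epsilon\to F$. ∎

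**Proof of Proposition 4.** Let $\Pi_r$ be the spectral projections of $\bar R$. The kernel $e^{-Rt}C$ has the form (12), with $\mathcal C(\{r\})=C^{1/2}\Pi_rC^{1/2}$. Since $RC$ is invertible, the system for $(x,D)$ is controllable. Every initial state therefore arises from some history, and Proposition 3 applies with $\eta=\rho$.

The map

$$g\mapsto\Big(\Lambda^{1/2}g(\infty),\ \sum_r\sqrt2\,r(r+\kappa)^{-3/2}\Pi_rC^{1/2}g(r)\Big)$$

is an isometry of $\mathcal H$ onto $\mathbb R^{2S}$. It carries $J$ and $U$ to the matrices in (19). In particular, $K=\Lambda^{-1/2}N_1$ and $w(u)=(\Lambda^{-1/2}\ \ 0)e^{-uT^{-1}}N$.

Put $\xi_t(r)=\int_{-\infty}^te^{-r(t-u)}\tau_u\,du$. Then

$$C^{-1/2}D_t=\sum_r\Pi_rC^{1/2}\xi_t(r),\qquad h_t(r)=\frac{r+\kappa}r\big((r+\kappa)\xi_t(r)-\kappa x_t\big),$$

where the second identity follows by integration by parts. The image of $h_t$ under the isometry is thus

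$$\Big(0,\ \sqrt2\big(A^{1/2}C^{-1/2}D_t-\kappa A^{-1/2}C^{1/2}x_t\big)\Big).$$

Finally, $a_t=\Gamma^{-1}N^\top Zf_t$ with

$$Z=\int_0^\infty e^{-u(T^{-1}+\kappa I)}\begin{pmatrix}\Lambda^{-1/2}B\\0\end{pmatrix}e^{-u\Phi}\,du.$$

Vectorizing this integral gives the stated formula for $Z$. Substitution in (17) gives (20). ∎

**Proof of Proposition 5.** *Step 1: The optimal rates of adjustment.* Here $\kappa=1$. Put $\hat G(p)=(pI+R)^{-1}C$. As in Step 1 above, but without symmetry, the quadratic part of the objective has symbol

$$\mathsf M(s)=\Sigma+(1-s^2)I-(1+s)^2\hat G(1+s)-(1-s)^2\hat G(1-s)^\top.$$

With $z=-s^2$ and $m(s)=-(1+s)^2/(2+s)^2$, this is

$$\mathsf M(s)=\begin{pmatrix}z+2-\frac4{z+4}&m(-s)&m(-s)\\ m(s)&z+2&0\\ m(s)&0&z+4\end{pmatrix}.$$

Its determinant is $P(z)/(z+4)^2$, where

$$\begin{aligned}P(z)&=(z+4)^2(z+2)(z^2+6z+4)-2(z+1)^2(z+3)\\&=z^5+16z^4+94z^3+254z^2+306z+122.\end{aligned}$$

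For $s=i\omega$, the lower $2\times2$ block is positive definite and the determinant is positive. Also $\mathsf M(i\omega)/\omega^2\to I$ as $|\omega|\to\infty$. Hence $\mathsf M(i\omega)\ge c(1+\omega^2)I$ for some $c>0$. The objective is thus strictly concave and coercive over scaled paths in $H^1$ with a given initial state, and it has a unique maximizer.

The polynomial $P(-s^2)$ has no roots on the imaginary axis, and $P(-4)\ne0$. Choose a root $\lambda$ with negative real part and a vector $v\ne0$ with $\mathsf M(\lambda)v=0$. Put $d=(1+\lambda)\hat G(1+\lambda)v$. The path

$$(x_t,D_t)=e^{(1+\lambda)t}(v,d)$$

satisfies the dynamics, and its real and imaginary parts are admissible. For a scaled perturbation $y\in H^1$ with $y_0=0$, integration by parts gives the first variation

$$-\int_0^\infty y_t^\top\mathsf M(\lambda)v\,e^{\lambda t}\,dt=0.$$

Both parts of the path are therefore optimal.

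If $L_x,L_D$ as in the proposition existed, $1+\lambda$ would be an eigenvalue of the $6\times6$ matrix

$$\begin{pmatrix}L_x&L_D\\CL_x&CL_D-R\end{pmatrix}.$$

Its entries lie in the last field of a single chain, because chains can be concatenated. So $\lambda$ would have degree at most six over that field. We show that $P(-s^2)$, which has degree ten, is irreducible over every such field.

*Step 2: The Galois group.* Both $P(z)$ and $P(-s^2)$ are irreducible over $\mathbb Q$ by Eisenstein's criterion at 2. The values of $P$ at $0,-1,-3,-7$ are $122,-9,5,-207$, so $P$ has at least three real roots. On the other hand,

$$P(y-3)=y^5+y^4-8y^3+2y^2-3y+5$$

violates Newton's inequality for real-rooted polynomials, since $2^2<(-8)(-3)$. Thus $P$ has exactly two nonreal roots, and its Galois group is $S_5$.

Let $\mathcal G$ be the Galois group of $P(-s^2)$. Its action on the roots $z_1,\dots,z_5$ of $P$ gives a surjection $\pi:\mathcal G\to S_5$. The kernel consists of sign changes and is abelian. Complex conjugation $\iota$ maps to a transposition. Let $\mathcal G_0$ be the last term of the derived series of $\mathcal G$. It is normal and perfect, and $\pi(\mathcal G_0)=A_5$.

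We claim that $\mathcal G_0$ is transitive on the ten roots. Otherwise it has two orbits, $\{b_1,\dots,b_5\}$ and $\{-b_1,\dots,-b_5\}$, with $b_i^2=-z_i$. By normality, each element of $\mathcal G$ preserves or exchanges these orbits. An element fixing $z_1$ therefore either fixes both $b_1$ and $\prod_ib_i$, or negates both. So $\beta=b_1\prod_ib_i$ lies in $\mathbb Q(z_1)$, and $\beta^2=-122z_1$.

Now $P(-5)=67$ and $P'(-5)=-59$. By Hensel's lemma, $\mathbb Q(z_1)$ embeds in the 67-adic numbers with $z_1\equiv-5\pmod{67}$. Then $\beta^2\equiv610\equiv7\pmod{67}$. But quadratic reciprocity gives $\left(\frac7{67}\right)=-\left(\frac47\right)=-1$. This contradiction proves the claim.

*Step 3: Adjoining explicit numbers.* For a field $\mathbb K\subset\mathbb C$, let $\mathcal G(\mathbb K)\subset\mathcal G$ be the Galois group of $P(-s^2)$ over $\mathbb K$. We show by induction along a chain that $\mathcal G_0\subset\mathcal G(\mathbb K)$. Suppose this holds for $\mathbb K$, and let $\mathbb K'$ be the next field.

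If $\mathbb K'$ is obtained by adjoining a radical, it lies in a solvable Galois extension $\mathbb K''$ of $\mathbb K$. Then $\mathcal G(\mathbb K'')$ is normal in $\mathcal G(\mathbb K)$ with solvable quotient. It therefore contains the perfect group $\mathcal G_0$, and so does $\mathcal G(\mathbb K')$.

If $\mathbb K'$ is obtained by adjoining the eigenvalues of a symmetric matrix, it is real and Galois over $\mathbb K$. So $\mathcal G(\mathbb K')$ is normal in $\mathcal G(\mathbb K)$ and contains $\iota$. The group $\mathcal G_1=\mathcal G_0\cap\mathcal G(\mathbb K')$ is then normal in $\mathcal G_0$ and contains all commutators $[g,\iota]$ with $g\in\mathcal G_0$.

Its image under $\pi$ is a nontrivial normal subgroup of $A_5$, hence all of $A_5$. Thus $\mathcal G_0/\mathcal G_1$ is a quotient of the abelian group $\mathcal G_0\cap\ker\pi$. Since $\mathcal G_0$ is perfect, $\mathcal G_1=\mathcal G_0$.

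The Galois group therefore remains transitive along every chain, and $P(-s^2)$ remains irreducible. ∎
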